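# Delay Is Additive for Every Generalised Linear Bandit Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

With finitely many arms, any stochastic bandit algorithm can be adapted to delayed rewards at an additive cost, because rewards can be queued and replayed. In generalised linear bandits an action may never recur. Additive bounds are known there only for particular kinds of algorithm, and only up to factors multiplying the leading term. We prove the general statement. We construct a wrapper that gives an arbitrary algorithm a synthetic reward as soon as it acts. Outside $\widetilde{\mathcal O}(d\,\mathbb E[\tau]+d^2)$ rounds, where $d$ is the dimension and $\tau$ the delay, the resulting run is close in total variation to a run with immediate feedback. This holds for every known natural exponential family, including Bernoulli and Poisson rewards, and for changing decision sets that do not react to the rewards. Consequently, the exact minimax regrets with and without delays differ by $\widetilde{\mathcal O}(d\,\mathbb E[\tau]+d^2)$, whatever the parameter set. We show that the term $d\,\mathbb E[\tau]$ is necessary.

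## 1 Introduction

Generalised linear bandits model repeated decisions whose outcomes are clicks, counts or measurements. Many algorithms exist for them, designed for worst-case regret, for a particular prior, for small decision sets, or for the curvature of the link function. Almost all assume that each reward arrives before the next decision. In advertising and medicine it usually does not.

Howson, Pike-Burke and Filippi (2023) argued that the cost of delay should not grow with the horizon $T$. They proved that an optimistic algorithm has regret $\widetilde{\mathcal O}(d\sqrt T+d^{3/2}\mathbb E[\tau])$. A bound of this form leaves the underlying question open. It allows delay to double the optimal regret, which would be a cost of order $\sqrt T$. It also says little about problems whose optimal regret is far below $d\sqrt T$. What one wants is the inequality

$$
\text{regret with delays}\ \le\ \text{regret without delays}\ +\ \text{a penalty polylogarithmic in }T,
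$$

with coefficient one and for every algorithm.

With $K$ arms, this follows by storing rewards in one queue per arm and replaying them (Joulani et al., 2013). In the generalised linear setting, the algorithm may request an action that has never been played, so there is nothing to replay. Imputing rewards from a fixed estimate biases them, and the bias becomes visible over a long horizon. Any conversion that wastes a fixed fraction of the information also wastes a fixed fraction of the rounds. In this paper we give a conversion that wastes essentially none.

### 1.1 Related Work

The closest work is the queue reduction of Joulani et al. (2013), developed further by Mandel et al. (2015). Its penalty is proportional to the number of arms, and it handles only finitely many contexts. From Joulani et al. we also take the device of keeping several copies of an object and always using one that is not waiting for feedback. They copy the learner, which multiplies the regret. We keep one learner and copy its source of rewards.

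Zhou et al. (2019) and Howson et al. (2023) analyse optimistic algorithms for delayed generalised linear bandits. Chan et al. (2021) obtain $\widetilde{\mathcal O}(d\sqrt T+dP)$ for batches of size $P$. For a fixed decision set, Vakili et al. (2023) and Schlisselberg et al. (2026) obtain dimension-free delay terms by elimination, and Yang et al. (2023) convert algorithms that use few batches. Dimension-free delay terms are smaller than ours. However, they are added to an upper bound for one kind of algorithm, so they do not show that the optimal regrets with and without delays are close.

Our methods come from the comparison of statistical experiments. Exact splitting of Gaussian observations is well known (Hansen and Torgersen, 1974; Rasines and Young, 2023; Dharamshi et al., 2023). Lou et al. (2024, 2025) construct approximate transformations between models with an unknown parameter. We need a transformation that can also be undone.

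### 1.2 Contributions

Theorem 1 shows that any algorithm can be run under delays with essentially the same law of actions as under immediate feedback, after deleting a small number of rounds. The wrapper needs no knowledge of the delays. To our knowledge, no such reduction was known for infinite action spaces.

Corollary 1 bounds the exact price of delay by $\widetilde{\mathcal O}(d\,\mathbb E[\tau]+d^2)$. Theorem 2 shows that this is tight up to logarithms for delays of at least a constant multiple of $d$.

The proof rests on one operation, which we call a swap. It lends a reward out of a Gaussian statistic and restores the statistic when the real reward arrives. We show that swaps have exponentially small error, and that repeated swaps create the Gaussian statistic from non-Gaussian data.

## 2 Problem Formulation

Let $\nu$ be a known probability measure on $\mathbb R$ that is not a point mass. Define

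$$
M(u)=\int e^{uy}\nu(dy),\qquad P_u(dy)=\frac{e^{uy}\nu(dy)}{M(u)},\qquad \mu(u)=\frac{\dot M(u)}{M(u)}.
$$

An action $x\in\mathbb R^d$ yields a reward with law $P_{\langle x,\theta^*\rangle}$ and mean $\mu(\langle x,\theta^*\rangle)$, where $\theta^*$ is unknown. This is the model of Howson et al., with the known dispersion absorbed by rescaling the rewards. The regret is

$$
\hat R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}\mu(\langle x,\theta^*\rangle)-\mu(\langle X_t,\theta^*\rangle)\Big).
$$

### 2.1 Delayed Feedback Learning Setting

Round $t$ proceeds as follows.

1. The environment offers a non-empty compact set $\mathcal A_t\subset\mathbb R^d$.
2. The learner plays $X_t\in\mathcal A_t$.
3. The environment picks a delay $\tau_t\ge0$, and a reward $Y_t\sim P_{\langle X_t,\theta^*\rangle}$ is drawn afresh.
4. The learner receives all pairs $(s,Y_s)$ with $\lceil s+\tau_s\rceil=t$.

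Let $G_t=\sum_{s\le t}\mathbb 1\{s+\tau_s>t\}$ count the missing rewards, and let $G_*=\max_{t\le T}G_t$.

### 2.2 Assumptions

**Assumption 1 (Boundedness).** There are known $B>0$ and $m\ge1$ such that $\|\theta^*\|_2\le m$, and every offered action satisfies $\|x\|_2\le1$ and $|\langle x,\theta^*\rangle|\le B$. The function $M$ is finite on an open interval containing $[-B,B]$.

**Assumption 2 (Reward-Blind Environment).** The environment chooses decision sets and delays using $\theta^*$, its own randomness, and the decision sets, actions and delays so far. It does not observe the rewards.

Assumption 2 covers fixed and random decision sets, adversaries that react to the learner's actions, and action-dependent delays. We call an environment *oblivious* if it also ignores the actions.

### 2.3 Notation

Write $\|x\|_A^2=x^\top Ax$, and $V_{\mathcal S}=\sum_{s\in\mathcal S}X_sX_s^\top$ for a set of rounds $\mathcal S$. Two laws are *within* $\varepsilon$ if their total variation distance is at most $\varepsilon$. Put $\Delta=\mu(B)-\mu(-B)$ and $\kappa=\min_{|u|\le B}\dot\mu(u)>0$.

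By continuity, we can fix $\varrho\in(0,1]$ such that $M$ is analytic with positive real part on a neighbourhood of

$$
\{\zeta\in\mathbb C:\ |\mathrm{Re}\,\zeta|\le B+2\varrho,\ |\mathrm{Im}\,\zeta|\le2\varrho\}.
$$

The letter $C$ denotes positive constants depending only on $\nu$ and $B$, and $\widetilde{\mathcal O}$ hides these constants and logarithms. In particular, $\int e^{\varrho|y|}P_u(dy)\le C$ for $|u|\le B+\varrho$.

Given an accuracy $\varepsilon\in(0,1]$, set $L=\lceil C_0\log(2dTm/\varepsilon)\rceil$, where $C_0=C_0(\nu,B)$ is sufficiently large. We use freely that $L$ is large and that $d,T,m,1/\varepsilon\le e^{L/C_0}$. The remaining parameters are

$$
c=L^2,\qquad \alpha=L^{-9},\qquad \alpha_0=\frac1{dL^{10}},\qquad \lambda=e^{-6L},\qquad \lambda_0=\frac{\lambda}{\alpha_0}.
$$

## 3 The Swap Wrapper

### 3.1 Simulation Procedure

A *reservoir* is a vector $\xi\in\mathbb R^d$ together with a positive definite matrix $R$. It is *valid* if $\xi\sim N(R\theta^*,R)$. A valid reservoir is the sufficient statistic of a Gaussian regression with design matrix $R$.

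We want to take a reward with law $P_u$ out of a Gaussian and leave an independent remainder. Cramér's theorem forbids an exact decomposition of this kind unless $P_u$ is Gaussian. That theorem is known to be unstable (Maloshevskii, 1968), and we need the following form of its instability.

**Lemma 1.** *There is a Markov kernel* Split *on $\mathbb R$, depending only on $\nu$, $B$ and $c$, with the following property. For each $|u|\le B+\varrho$ there is a law $Q_u$ such that, if $g\sim N(cu,c)$ and $\tilde Y\sim\mathrm{Split}(g)$, then $(\tilde Y,g-\tilde Y)$ is within $Ce^{-c/C}$ of $P_u\otimes Q_u$.*

*Proof.* See Appendix A. ∎

Suppose that $c\|x\|_{R^{-1}}^2\le1$. A *swap* at $x$ has two halves. The first draws $\zeta\sim N(0,1)$ and produces a synthetic reward:

$$
g=c\,x^\top R^{-1}\xi+\sqrt{c\big(1-c\|x\|^2_{R^{-1}}\big)}\,\zeta,\qquad \tilde Y\sim\mathrm{Split}(g).\tag{1}
$$

The second is performed once a real reward $Y$ for $x$ is available:

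$$
\xi^+=\xi+x(Y-\tilde Y).\tag{2}
$$

The matrix $R$ does not change.

**Lemma 2.** *Let the reservoir be valid, let $u=\langle x,\theta^*\rangle\in[-B,B]$, and let $Y\sim P_u$ be independent of the variables in (1). Then $(\tilde Y,\xi^+)$ is within $e^{-L}$ of $P_u\otimes N(R\theta^*,R)$.*

*Proof.* By (1), $g\sim N(cu,c)$ and $\mathrm{Cov}(\xi,g)=cx$. Hence $\xi-xg$ is independent of $g$. With $Z=g-\tilde Y$,

$$
\xi^+=(\xi-xg)+x(Z+Y).
$$

Lemma 1 puts $(\tilde Y,Z,Y)$ within $Ce^{-c/C}$ of $P_u\otimes Q_u\otimes P_u$. It also puts $Q_u*P_u$ within $Ce^{-c/C}$ of $N(cu,c)$. So, up to error $Ce^{-c/C}\le e^{-L}$, the sum $Z+Y$ is a copy of $g$ that is independent of $(\tilde Y,\xi-xg)$. ∎

The reservoir is thus restored and is independent of the reward it supplied, so it can be used again. This resembles Burke's (1956) theorem that the state of a stationary M/M/1 queue is independent of its past departures.

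### 3.2 Estimation Procedure

We must also create valid reservoirs from non-Gaussian rewards. The next lemma shows that swaps do this: a reservoir centred at a slightly wrong parameter forgets its error.

**Lemma 3.** *Let $x_1,\dots,x_n$ be fixed non-zero vectors with $n\le e^L$ and $V=\sum_sx_sx_s^\top$ invertible. Suppose that $\|x_s\|^2_{V^{-1}}\le\alpha$ and $|\langle x_s,\theta^*\rangle|\le B$ for all $s$. Let $Y_s\sim P_{\langle x_s,\theta^*\rangle}$ be independent. Put $R=V/c$, and fix $\theta_0$ with $\|\theta_0-\theta^*\|_R\le1$.*

*Draw $\xi\sim N(R\theta_0,R)$ and swap once with each $(x_s,Y_s)$, in uniformly random order. The final vector is within $e^{-2L}$ of $N(R\theta^*,R)$.*

*Proof.* See Appendix A. ∎

The starting point comes from a separate set $\mathcal D$ of *pilot* samples. Let $U=\lambda_0I+V_{\mathcal D}$, and let $\hat\theta$ be the unique maximiser of

$$
\sum_{s\in\mathcal D}\big(Y_s\langle X_s,\theta\rangle-\log M(\langle X_s,\theta\rangle)\big)-\frac{\lambda_0}2\|\theta\|_2^2.\tag{3}
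$$

We need a fixed-design bound of the kind proved by Li et al. (2017) and Jun et al. (2021).

**Lemma 4.** *Suppose that $\mathcal D$ consists of at most $T$ fixed actions with independent rewards, and that $\|X_s\|^2_{U^{-1}}\le\alpha_0$ for all $s\in\mathcal D$. For any fixed set of at most $e^L$ vectors $x$, with probability at least $1-e^{-2L}$ they all satisfy*

$$
|\langle x,\hat\theta-\theta^*\rangle|\le C\sqrt L\,\|x\|_{U^{-1}}.
$$

*Proof.* See Appendix B. ∎

Both lemmas require that no single sample be influential. Call a set $\mathcal S$ *$(A,a)$-balanced* if $\|X_s\|^2_{(A+V_{\mathcal S})^{-1}}\le a$ for all $s\in\mathcal S$. Unions of balanced sets are balanced. Every set $\mathcal W$ therefore has a largest balanced subset, possibly empty, which we denote by $\mathrm{core}(\mathcal W;A,a)$. It is found by repeatedly deleting a member that violates the inequality.

For a $(\lambda I,\alpha)$-balanced set $\mathcal S$, the procedure $\mathrm{Convert}(\mathcal S)$ has three steps.

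1. For each coordinate vector $e_i$, append $L^9$ dummy samples with action $\sqrt{\lambda\alpha}\,e_i$ and reward drawn from $P_0$. The enlarged list $(x_s)$ has design matrix $V=\lambda I+V_{\mathcal S}$, and all its members satisfy $\|x_s\|^2_{V^{-1}}\le\alpha$.
2. Run the swaps of Lemma 3 from $\theta_0=\hat\theta$, obtaining $\xi$.
3. Draw independent $\zeta_s\sim N(0,1/c)$ for the enlarged list. For $s\in\mathcal S$, return $g_s=\zeta_s+x_s^\top V^{-1}\big(\xi-\sum_rx_r\zeta_r\big)$.

If $\xi\sim N(V\theta^*/c,V/c)$, then the outputs are independent and

$$
g_s\sim N\big(\langle X_s,\theta^*\rangle/c,\ 1/c\big).\tag{4}
$$

Indeed, if $\Pi$ is the projection matrix $(x_s^\top V^{-1}x_r)_{s,r}$, the formula in step 3 has covariance $(I-\Pi)/c+\Pi/c$.

### 3.3 The Wrapper for Generalised Linear Bandits

Let Base be any algorithm for immediate feedback. The wrapper keeps the pilot set $\mathcal D$, a waiting set $\mathcal W$, a pool $\mathcal P$ and a list of reservoirs. All are initially empty. Ties are broken by a fixed rule.

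**Algorithm 1 (Swap Wrapper).** In round $t$:

1. If $\max_{x\in\mathcal A_t}\|x\|^2_{U^{-1}}>2\alpha_0$, play a maximiser and go to step 5. This is a *pilot round*.
2. Take the first free reservoir $(\xi,R)$ and mark it busy. If none is free, first create one with $R=\lambda I$ and $\xi\sim N(0,\lambda I)$.
3. If $\max_{x\in\mathcal A_t}\|x\|^2_{R^{-1}}>1/c$, play a maximiser and go to step 5. This is a *deposit round*.
4. Pass $\mathcal A_t$ to Base and play its choice $X_t$. Draw $\tilde Y_t$ by (1) and give it to Base at once. This is a *regular round*.
5. Process the arriving pairs $(s,Y_s)$ one at a time, according to the type of round $s$.
   - *Regular.* Apply (2) to the reservoir of round $s$ and free it.
   - *Pilot.* If $\|X_s\|^2_{U^{-1}}\le\alpha_0$, discard the sample. Otherwise add $s$ to $\mathcal W$, move $\mathrm{core}(\mathcal W;U,\alpha_0)$ to $\mathcal D$, and update $U$.
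   - *Deposit.* Add $s$ to $\mathcal P$. If $\mathcal S=\mathrm{core}(\mathcal P;\lambda I,\alpha)$ is non-empty, remove it from $\mathcal P$ and run $\mathrm{Convert}(\mathcal S)$. For each $r\in\mathcal S$, replace the reservoir $(\xi,R)$ of round $r$ by $(\xi+X_rg_r,\ R+X_rX_r^\top/c)$ and free it.

We call the round types, sets, matrices and busy flags the *bookkeeping*. It is determined by the decision sets and arrival times. It uses neither the reward values nor the actions chosen by Base.

### 3.4 Regret Bounds for the Swap Wrapper

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. The number $N$ of non-regular rounds of Algorithm 1 always satisfies*

$$
N\le C\big(d\,G_*L^5+d^2L^{15}\big).
$$

*For every delayed environment $\mathcal E$, there is a reward-blind environment $\mathcal E'$ with immediate feedback and the same $\theta^*$ such that the following holds for every* Base. *The run of Algorithm 1 in $\mathcal E$ can be coupled with a run of* Base *in $\mathcal E'$ so that, with probability at least $1-\varepsilon$, the triples $(\mathcal A_t,X_t,\tilde Y_t)$ of the regular rounds are exactly the first $T-N$ rounds of the latter run. On this event,*

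$$
\hat R_T\le\hat R_T^{\mathrm{Base}}+\Delta N.\tag{5}
$$

*The environment $\mathcal E'$ offers only decision sets offered by $\mathcal E$, and it is oblivious if $\mathcal E$ is.*

*Proof.* The bound on $N$ is a deterministic property of the bookkeeping.

**Lemma 5.** *Every set passed to* Convert *has at most $8dL^{10}+1$ members, and $N\le C(dG_*L^5+d^2L^{15})$.*

We prove Lemma 5 in Appendix B. For the coupling, we compare the wrapper with an ideal process.

A busy reservoir is not read by any other round. In the analysis, we may therefore perform (2) in the same round as (1) and then forget $Y_t$. Divide the state of the system into two parts.

- The *public* part consists of the history and state of $\mathcal E$, the history and state of Base, and the bookkeeping. It includes the synthetic rewards.
- The *private* part consists of the reservoir vectors and the pilot and deposit rewards that have not been discarded or converted, whether or not they have arrived.

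Each private variable has a *nominal law* determined by the public part. This is $N(R\theta^*,R)$ for a reservoir and $P_{\langle X_s,\theta^*\rangle}$ for a reward.

The ideal process differs from the real one in three kinds of step. A new reservoir is drawn from its nominal law. A swap in a regular round outputs fresh independent draws from $P_{\langle X_t,\theta^*\rangle}$ and $N(R\theta^*,R)$. Convert outputs fresh independent draws from (4).

The ideal process has the following invariant: *given the public part, the private variables are independent with their nominal laws.* The three ideal steps preserve it, since adding $X_rg_r$ to a valid reservoir makes it valid for $R+X_rX_r^\top/c$. Drawing or discarding a reward also preserves it. Every other step reads only the public part, by Assumption 2.

Now start from a state with the ideal law, condition on its public part, and compare one real step with the corresponding ideal step.

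*New reservoir.* The laws $N(0,\lambda I)$ and $N(\lambda\theta^*,\lambda I)$ are within $m\sqrt\lambda\le e^{-L}$.

*Swap.* The error is at most $e^{-L}$, by Lemma 2.

*Conversion.* Replace the dummy rewards by draws from their true laws. The Kullback–Leibler divergence is at most $C\lambda m^2$, so by Pinsker's inequality this costs at most $Ce^{-2L}$.

The matrix $U$ only increases. Thus each member of $\mathcal D$ has $\|X_s\|^2_{U^{-1}}\le\alpha_0$, and each member of $\mathcal S$ has $\|X_s\|^2_{U^{-1}}\le2\alpha_0$, because its round was not a pilot round. Also $\|\sqrt\lambda e_i\|^2_{U^{-1}}\le\alpha_0$. By Lemmas 4 and 5, with probability at least $1-e^{-2L}$ over the pilot rewards,

$$
\|\hat\theta-\theta^*\|^2_{V/c}\le\frac{(|\mathcal S|+d)\,CL\alpha_0}{c}\le\frac CL\le1.
$$

The rewards in $\mathcal S$ are independent of the pilot rewards. Conditionally on any pilot rewards in this event, Lemma 3 puts the outputs within $e^{-2L}$ of (4). The outputs and the retained private variables are therefore jointly within $Ce^{-2L}\le e^{-L}$ of their ideal law.

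Markov kernels do not increase total variation, so these errors add. There are at most $3T$ steps of the three kinds. The real and ideal public histories are thus within $3Te^{-L}\le\varepsilon$.

Define $\mathcal E'$ to run $\mathcal E$ and the bookkeeping internally, playing the pilot and deposit rounds itself and offering the decision sets of the regular rounds. After internal round $T$, it repeats $\mathcal A_T$. It needs no rewards to do this, and it ignores the learner's actions if $\mathcal E$ does.

In the ideal process, Base receives a fresh draw from $P_{\langle X_t,\theta^*\rangle}$ after each action. It is therefore interacting with $\mathcal E'$ exactly, and a maximal coupling gives the claim. Finally, each round contributes regret in $[0,\Delta]$, which gives (5). ∎

We can now compare optimal regrets. Fix a parameter set $\Theta$ and a collection $\mathbb A$ of decision sets that satisfy Assumption 1. Let $\mathfrak R_T$ be the minimax expected regret with immediate feedback, over $\theta^*\in\Theta$ and reward-blind environments using sets from $\mathbb A$. Let $\mathfrak R^\tau_T$ be the same quantity when the delays are independent copies of $\tau$.

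**Corollary 1.** *For every delay distribution with finite mean,*

$$
0\le\mathfrak R_T^\tau-\mathfrak R_T\le\widetilde{\mathcal O}\big(d\,\mathbb E[\tau]+d^2\big).
$$

*The same holds if both quantities are restricted to oblivious environments. For a fixed decision set, it also holds for the optimal Bayesian regrets under any prior on $\Theta$.*

*Proof.* A learner with immediate feedback can delay its own rewards, which gives the first inequality.

The variable $G_t$ is a sum of independent indicators with mean at most $1+\mathbb E[\tau]$. Hence

$$
\mathbb E[e^{G_*}]\le\sum_{t\le T}\mathbb E[e^{G_t}]\le Te^{2(1+\mathbb E[\tau])},\tag{6}
$$

and Jensen's inequality gives $\mathbb E[G_*]\le2+2\mathbb E[\tau]+\log T$. With $\varepsilon=1/T$, Theorem 1 gives, for every $\theta^*$,

$$
\mathbb E[\hat R_T]\le\mathbb E[\hat R^{\mathrm{Base}}_T]+\Delta\big(\mathbb E[N]+1\big).
$$

The environment $\mathcal E'$ belongs to the required class in each case. Taking Base arbitrarily close to optimal completes the proof. ∎

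**Remark 1.** For a fixed decision set, $\mathcal E'$ is the original instance without delays. Instance-dependent guarantees, such as those of Abeille et al. (2021) for logistic bandits, therefore transfer with their constants. So does the Bayesian regret of Thompson sampling.

**Remark 2.** By (6), $G_*\le2+2\mathbb E[\tau]+\log(T/\delta)$ with probability at least $1-\delta$. High-probability guarantees thus transfer when the delays merely have a finite mean, a case that Howson et al. left open. Since $\min\{T,d^2\}\le d\sqrt T$, wrapping an algorithm with regret $\widetilde{\mathcal O}(d\sqrt T)$ gives $\widetilde{\mathcal O}(d\sqrt T+d\,\mathbb E[\tau])$ under Assumption 2.

**Remark 3.** For unit-variance Gaussian rewards, a swap with $c=1$ and $\tilde Y=g$ is exact, and a deposit can use $g_s=Y_s$ directly. No pilot or pool is needed, so there are at most $G_*+1$ reservoirs. Each completed deposit doubles a determinant, and the count in Appendix B gives $N\le Cd(G_*+1)L$.

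## 4 Lower Bound

The factor $d$ in the delay term cannot be improved. We use the familiar construction that presents one new coordinate per block.

**Theorem 2.** *Let $\Theta=\{-B,B\}^d$, and let $\mathbb A$ consist of the sets $\{e_i,-e_i\}$. For a constant integer delay $\tau\ge1$ and $T\ge d\tau$,*

$$
\mathfrak R^\tau_T-\mathfrak R_T\ge\Delta d\,(\tau/2-C).
$$

*Proof.* Draw $\theta^*$ uniformly from $\Theta$, and offer $\{e_i,-e_i\}$ throughout the $i$-th block of $\tau$ rounds, for $i\le d$. No information about $\theta_i^*$ arrives during that block. Each of these rounds therefore costs $\Delta/2$ in expectation, and $\mathfrak R_T^\tau\ge\Delta d\tau/2$.

With immediate feedback, play the sign of $\theta_i^*$ that has the larger likelihood. Let $\rho=\int\sqrt{dP_B\,dP_{-B}}<1$. After $n$ observations of coordinate $i$, the square root of the likelihood ratio in favour of the wrong sign has mean $\rho^n$, whichever actions were played. By Markov's inequality, the next choice is wrong with probability at most $\rho^n$. Hence $\mathfrak R_T\le\Delta d/(1-\rho)$. ∎

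Here $\|\theta^*\|_2=B\sqrt d$, which affects Theorem 1 only through $L$. We do not claim that the factor $d$ is necessary when $\|\theta^*\|_2$ is bounded by a constant.

## 5 Conclusion

We have shown that immediate feedback can be simulated in generalised linear bandits. Delay therefore has an additive cost for every algorithm, with coefficient one on the original regret and only logarithmic dependence on the horizon.

The proof needs a known reward family and an environment that does not observe the rewards. An environment that did observe them could learn the contents of the reservoirs. It remains open whether Corollary 1 holds for such environments, and whether the $d^2$ term is needed for non-Gaussian rewards. We have not optimised the powers of $L$ or the dependence on $\nu$ and $B$.

## Appendix A: Swaps

Throughout, $\|\cdot\|_1$ is the total variation norm of a signed or complex measure, and we identify measures with their densities.

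### A.1 Proof of Lemma 1

For $|z|\le c(B+2\varrho)$, define

$$
\omega(z)=\frac1{2\pi}\int_{-\varrho}^{\varrho}\frac{\exp(c\zeta^2/2-z\zeta)}{M(\zeta)}\,dw,\qquad\zeta=\frac zc+iw,
$$

and put $\omega(z)=0$ elsewhere. This is a truncated version of the complex-shift formula for unbiased estimation of a function of a normal mean (Stefanski, 1989).

The exponent equals $-z^2/(2c)-cw^2/2$. Conjugate symmetry makes $\omega$ real, and $\mathrm{Re}(1/M)>0$ makes it non-negative. It is also at most $C$ times the $N(0,c)$ density. Let $\mathrm{Split}(g)$ be the law proportional to $\omega(g-y)\nu(dy)$, or $\nu$ if that measure is zero.

Fix $|u|\le B+\varrho$. Let $\phi$ be the $N(cu,c)$ density, and put

$$
q(z)=M(u)e^{uz-cu^2/2}\omega(z),\qquad p=q*P_u.
$$

Then $0\le q\le C\phi$. We claim that $\|p-\phi\|_1\le Ce^{-c/C}$.

For $|z-cu|\le c\varrho$, move the contour from $\mathrm{Re}\,\zeta=z/c$ to $\mathrm{Re}\,\zeta=u$. The convex function $v\mapsto cv^2/2-zv$ is minimised at $z/c$. On the two horizontal sides, the real part of the exponent is therefore at most $cu^2/2-zu-c\varrho^2/2$. It follows that $|q(z)-\tilde q(z)|\le Ce^{-c\varrho^2/2}$, where

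$$
\tilde q(z)=\frac1{2\pi}\int_{-\varrho}^\varrho e^{-iw(z-cu)-cw^2/2}\,\frac{M(u)}{M(u+iw)}\,dw.
$$

The characteristic function of $P_u$ is $M(u+iw)/M(u)$. Hence

$$
(\tilde q*P_u)(g)=\frac1{2\pi}\int_{-\varrho}^\varrho e^{-iw(g-cu)-cw^2/2}\,dw,
$$

which differs from $\phi(g)$ by at most $Ce^{-c\varrho^2/2}$.

Both $q$ and $\tilde q$ are bounded by $C$, and $P_u(|y|>c\varrho/2)\le Ce^{-c/C}$. Thus $|p-\phi|\le Ce^{-c/C}$ on the interval $|g-cu|\le c\varrho/2$. Outside this interval, $\phi$ and $p\le C\,\phi*P_u$ both have mass at most $Ce^{-c/C}$. This proves the claim.

In the coordinates $y$ and $g=y+z$, the measure $P_u(dy)\,q(z)\,dz$ equals

$$
e^{ug-cu^2/2}\,\omega(g-y)\,\nu(dy)\,dg.
$$

Its $g$-marginal is $p$, and its conditional law of $y$ given $g$ is $\mathrm{Split}(g)$. It therefore differs from the law of $(\tilde Y,g-\tilde Y)$ by $\|p-\phi\|_1$ in norm. Since $|\int q-1|\le\|p-\phi\|_1$, the law $Q_u=q/\int q$ has the required property. ∎

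### A.2 Supporting Lemma

Let $\gamma$ be the standard Gaussian measure in the relevant dimension. Let $h_k$ be the orthonormal Hermite polynomials in one variable. If $f_{[k]}$ denotes the component of $f\in L^2(\gamma)$ of Hermite degree $k$, define

$$
\|f\|_*^2=\sum_{k\ge0}4^k\|f_{[k]}\|^2_{L^2(\gamma)}.
$$

A swap with integer rewards preserves certain periodic functions, so it cannot contract all mean-zero densities. We show that it is close to a contraction on those of low degree.

**Lemma 6.** *Fix $|u|\le B$ and $0<\sigma\le L^{-7/2}$. Let $K$ be the Markov kernel $t\mapsto t+\sigma(Y-\tilde Y)$ on $\mathbb R$, where $Y\sim P_u$ is drawn independently, $\tilde Y\sim\mathrm{Split}(g)$, and*

$$
g=c(u+\sigma t)+\sqrt{c(1-c\sigma^2)}\,\zeta,\qquad\zeta\sim N(0,1).
$$

*There is a linear map $A$ from polynomials of degree at most $8L$ to polynomials such that:*

*(a) $A1=1$. If $f$ has mean zero under $\gamma$, then so does $Af$, and $\|Af\|_*\le(1-\kappa\sigma^2/2)\|f\|_*$.*

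*(b) $\|(h_k\gamma)K-(Ah_k)\gamma\|_1\le e^{-5L}$ for all $k\le8L$.*

*Proof.* For complex $|v|,|w|\le\varrho$, expand

$$
F(v,w)=\frac{M(u+w)\,M(u+v)}{M(u)\,M(u+v+w)}=\sum_pF_p(v)w^p=\sum_{p,q}F_{pq}w^pv^q.
$$

Cauchy's estimates give $|F_p(v)|\le C\varrho^{-p}$ and $|F_{pq}|\le C\varrho^{-p-q}$. Moreover, $F(v,0)=F(0,w)=1$ and $F_{11}=-\dot\mu(u)$.

Let $Dh_k=\sqrt k\,h_{k-1}$ and $D^*h_k=\sqrt{k+1}\,h_{k+1}$. With $\ell=L^2$, define

$$
A=\sum_{p\le\ell}\sum_{q\ge0}F_{pq}\,\sigma^{p+q}(D^*)^pD^q=I-\dot\mu(u)\sigma^2D^*D+E.
$$

Here $E$ collects the terms with $p,q\ge1$ and $p+q\ge3$.

*Part (a).* Every term other than $I$ annihilates constants and has mean-zero output. On $h_1,\dots,h_{8L}$, the operator $I-\dot\mu(u)\sigma^2D^*D$ is diagonal with entries in $[0,1-\kappa\sigma^2]$.

All degrees that occur are at most $8L+\ell\le9L^2$. Each factor $D$ or $D^*$ therefore multiplies $\|\cdot\|_*$ by at most $6L$. So the operator norm of $E$ is at most

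$$
C\sum_{p+q\ge3}(6\sigma L/\varrho)^{p+q}\le C\sigma^3L^3\le C\sigma^2L^{-1/2}\le\kappa\sigma^2/2.
$$

*Part (b).* Let $\gamma_a$ be the $N(a,1)$ density, extended analytically in $a$. For a measurable $\psi$ with $|\psi|\le1$, put

$$
\Xi(a)=\int\psi\,d(\gamma_aK)-\sum_{p\le\ell}F_p(\sigma a)\,\sigma^p\int\psi(t)\,\partial_a^p\gamma_a(t)\,dt.
$$

We bound $\Xi$ on the real line and then extract its Taylor coefficients.

*Step 1.* Let $a\in[-2,2]$, $t\sim\gamma_a$ and $u'=u+\sigma a$. Then $g\sim N(cu',c)$. The variable $t_0=t-\sigma g$ is Gaussian, is independent of $g$, and has variance $1-c\sigma^2\ge1/2$. The output of $K$ is $t_0+\sigma(g-\tilde Y+Y)$.

Take $Z\sim Q_{u'}$ and $Y'\sim P_{u'}$, independent of each other and of $t_0$. Define

$$
\Gamma_0(y)=\mathbb E\,\psi(t_0+\sigma y),\qquad\Gamma(y)=\mathbb E\,\Gamma_0(Z+y).
$$

By Fact 4, the $p$-th derivatives of both functions are bounded by $(2\sigma)^p\sqrt{p!}$. Also $\mathbb E\,\Gamma_0^{(p)}(g)=\sigma^p\int\psi\,\partial_a^p\gamma_a$.

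By Lemma 1, $g-\tilde Y$ is within $Ce^{-c/C}$ of $Z$, and $g$ is within $Ce^{-c/C}$ of $Z+Y'$. Since $\sum_{p\le\ell}(2\sigma/\varrho)^p\sqrt{p!}\le C$, we obtain $|\Xi(a)-\Lambda\Gamma|\le Ce^{-c/C}$, where

$$
\Lambda\Gamma=\mathbb E\,\Gamma(Y)-\sum_{p\le\ell}F_p(\sigma a)\,\mathbb E\,\Gamma^{(p)}(Y').
$$

*Step 2.* We have $\mathbb E e^{wY}=F(\sigma a,w)\,\mathbb E e^{wY'}$. Comparing powers of $w$ shows that $\Lambda$ vanishes on polynomials of degree at most $\ell$. We may therefore replace $\Gamma$ by its Taylor remainder at zero. The $p$-th derivative of that remainder is bounded at $y$ by

$$
\|\Gamma^{(\ell+1)}\|_\infty\frac{|y|^{\ell+1-p}}{(\ell+1-p)!}.
$$

Using $\mathbb E|Y|^j/j!\le C\varrho^{-j}$, and the same bound for $Y'$, we get

$$
|\Lambda\Gamma|\le C(\ell+2)(2\sigma/\varrho)^{\ell+1}\sqrt{(\ell+1)!}\le(C\sigma L)^{\ell+1}\le e^{-L^2}.
$$

Thus $|\Xi|\le Ce^{-L^2/C}$ on $[-2,2]$.

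*Step 3.* For complex $|a|\le2$, write $\gamma_a$ as a convolution of two Gaussian kernels of variance $1/2$, and differentiate the centred one. This gives $\|\partial_a^p\gamma_a\|_1\le C2^{p/2}\sqrt{p!}$. Hence $\Xi$ is analytic and bounded by $C$ on this disc. By Fact 3, $|\Xi|\le Ce^{-L^2/C}$ on $|a|\le1$. Cauchy's estimate gives the same bound for every Taylor coefficient of $\Xi$ at zero.

The function $\chi_a=\gamma_a/\gamma=\sum_ka^kh_k/\sqrt{k!}$ satisfies $D\chi_a=a\chi_a$ and $(D^*)^p\chi_a=\partial_a^p\chi_a$. The $k$-th Taylor coefficient of $\Xi$ is therefore

$$
\frac1{\sqrt{k!}}\int\psi\,d\big((h_k\gamma)K-(Ah_k)\gamma\big).
$$

For $k\le8L$, we have $\sqrt{k!}\,Ce^{-L^2/C}\le e^{-5L}$. Taking the supremum over $\psi$ proves (b). ∎

### A.3 Proof of Lemma 3

Put $z=R^{-1/2}(\xi-R\theta^*)$, so that the target law is $\gamma$. Write $R^{-1/2}x_s=\sigma_sv_s$ with $\sigma_s>0$ and $\|v_s\|_2=1$. Then

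$$
\sigma_s^2\le c\alpha=L^{-7},\qquad\sum_s\sigma_s^2v_sv_s^\top=cI.
$$

The swap $K_s$ with sample $s$ applies the kernel of Lemma 6 to $t=\langle v_s,z\rangle$ and fixes the orthogonal component $z^\perp$.

*Step 1: one swap.* Expand $f=\sum_kh_k(t)f_k(z^\perp)$, so that $\|f\|_*^2=\sum_k4^k\|f_k\|_*^2$. With $A$ given by Lemma 6 for sample $s$, define

$$
A_sf=\sum_{k\le8L}(Ah_k)(t)\,f_k(z^\perp),\qquad\Pi_sf=f_0(z^\perp).
$$

The omitted terms have $L^2(\gamma)$ norm at most $2^{-8L}\|f\|_*$. Also $\sum_k\|f_k\|_{L^2(\gamma)}\le2\|f\|_*$, by Cauchy–Schwarz. Part (b) therefore gives

$$
\|(f\gamma)K_s-(A_sf)\gamma\|_1\le3e^{-5L}\|f\|_*.\tag{7}
$$

Tensoring with an identity preserves operator norms on Hilbert spaces. By part (a), $A_s$ fixes constants, preserves means, and satisfies

$$
\|A_sf\|_*^2\le\|f\|_*^2-\frac\kappa2\sigma_s^2\,\|f-\Pi_sf\|_*^2.\tag{8}
$$

*Step 2: many directions.* For $k\ge1$, identify the functions of Hermite degree $k$ with symmetric $k$-tensors. By Fact 4, $\Pi_s$ acts as

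$$
(I-v_sv_s^\top)^{\otimes k}\preceq(I-v_sv_s^\top)\otimes I^{\otimes(k-1)}.
$$

Hence $I-\Pi_s\succeq v_sv_s^\top\otimes I^{\otimes(k-1)}$ as quadratic forms. Summing over degrees, every mean-zero $f$ and every index set $\mathcal U$ satisfy

$$
\sum_{s\in\mathcal U}\sigma_s^2\|f-\Pi_sf\|_*^2\ge\lambda_{\min}\Big(\sum_{s\in\mathcal U}\sigma_s^2v_sv_s^\top\Big)\|f\|_*^2.\tag{9}
$$

*Step 3: the whole sequence.* With $a=R^{1/2}(\theta_0-\theta^*)$, the initial density relative to $\gamma$ is $f^{(0)}(z)=\exp(\langle a,z\rangle-\|a\|_2^2/2)$. It satisfies $\|f^{(0)}\|_*^2=e^{4\|a\|_2^2}\le e^4$.

For an order $s_1,\dots,s_n$, put $f^{(j)}=A_{s_j}f^{(j-1)}$. By (8), $\|f^{(j)}\|_*$ and $\|f^{(j)}-1\|_*$ are non-increasing and at most $e^2$. Markov kernels do not increase $\|\cdot\|_1$. By (7), the final law given the order therefore differs from $f^{(n)}\gamma$ by at most $Cne^{-5L}\le Ce^{-4L}$.

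*Step 4: the random order.* We argue as for the randomised Kaczmarz method (Strohmer and Vershynin, 2009). Let $E_j$ be the event that the samples unused after $j$ swaps satisfy $\sum\sigma_s^2v_sv_s^\top\succeq cI/4$. These events decrease with $j$. The next sample is uniform among at most $n$ unused ones, so (8) and (9) give

$$
\mathbb E\big[\|f^{(j+1)}-1\|_*^2\,\mathbb 1_{E_{j+1}}\big]\le\Big(1-\frac{\kappa c}{8n}\Big)\,\mathbb E\big[\|f^{(j)}-1\|_*^2\,\mathbb 1_{E_j}\big].
$$

At index $J=\lceil n/4\rceil$, this expectation is at most $e^{4-\kappa c/32}$.

Generate the order by sorting independent uniform marks in $[0,1]$. The event $E_J$ holds if at least $n/4$ marks lie below $1/2$ and the samples with marks above $1/2$ satisfy the matrix inequality. Since $d=\sum_s\|x_s\|^2_{V^{-1}}\le n\alpha$, we have $n\ge L^9$. Hoeffding's inequality and Fact 2 give

$$
\mathbb P(E_J^c)\le e^{-n/8}+de^{-L^9/16}\le e^{-4L}.
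$$

Therefore $\mathbb E\|f^{(n)}-1\|_*\le e^2(e^{-\kappa c/64}+e^{-4L})$. The norm $\|\cdot\|_*$ dominates the $L^1(\gamma)$ norm. Together with Step 3, this puts the final law within $Ce^{-4L}\le e^{-2L}$ of $\gamma$. ∎

## Appendix B: Missing Proofs

### B.1 Proof of Lemma 4

Put $u_s=\langle X_s,\theta^*\rangle$ and

$$
H=\lambda_0I+\sum_{s\in\mathcal D}\dot\mu(u_s)X_sX_s^\top,\qquad b=H^{-1}\sum_{s\in\mathcal D}\big(Y_s-\mu(u_s)\big)X_s.
$$

Then $U/C\preceq H\preceq CU$. For fixed $x$, the coefficients $a_s=x^\top H^{-1}X_s$ satisfy $\sum_sa_s^2\le C\|x\|^2_{U^{-1}}$ and $|a_s|\le C\sqrt{\alpha_0}\,\|x\|_{U^{-1}}$. By Fact 1 and a union bound, with probability at least $1-e^{-2L}$,

$$
|\langle x,b\rangle|\le C\sqrt L\,\|x\|_{U^{-1}}
$$

for all the given vectors and all $X_s$. We work on this event.

For $\|v\|_U\le1$, let $z_s=\langle X_s,b+v\rangle$. Then $|z_s|\le C\sqrt L\,\|X_s\|_{U^{-1}}\le\varrho$. Since $\sum_s\|X_s\|^2_{U^{-1}}\le d$, the remainders $r_s(v)=\mu(u_s+z_s)-\mu(u_s)-\dot\mu(u_s)z_s$ satisfy

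$$
\sum_sr_s(v)^2\le C\sum_sz_s^4\le CL^2\alpha_0d=CL^{-8}.
$$

The gradient of (3) vanishes at $\theta^*+b+v$ exactly when

$$
v=-H^{-1}\Big(\lambda_0\theta^*+\sum_sr_s(v)X_s\Big).
$$

The right-hand side is continuous in $v$ and has $U$-norm at most $C(m\sqrt{\lambda_0}+L^{-4})\le1$. Brouwer's theorem gives a solution with $\|v\|_U\le1$. By strict concavity, $\hat\theta=\theta^*+b+v$. The lemma follows because $|\langle x,v\rangle|\le\|x\|_{U^{-1}}$. ∎

### B.2 Proof of Lemma 5

We use two observations. First, adding at most $T$ outer products of vectors of norm at most one to a matrix $A\succeq\lambda I$ raises its log-determinant by at most

$$
d\log(1+T/\lambda)\le8dL.\tag{10}
$$

Second, if $\mathrm{core}(\mathcal W;A,a)$ is empty, then

$$
\log\det(A+V_{\mathcal W})-\log\det A\ge a|\mathcal W|.\tag{11}
$$

Indeed, every non-empty $\mathcal S\subseteq\mathcal W$ then has a member with $\|X_s\|^2_{(A+V_{\mathcal S})^{-1}}>a$. Removing it multiplies the determinant by less than $1-a\le e^{-a}$. Repeating until the set is empty gives (11).

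*Deposit rounds.* After each arrival is processed, the pool has an empty core. By (10) and (11), it has at most $8dL/\alpha=8dL^{10}$ members. This proves the claim about Convert.

A reservoir is busy only while its reward is missing or in the pool, and a new one is created only when all are busy. There are therefore at most $G_*+8dL^{10}+1$ reservoirs.

Each completed deposit multiplies the determinant of its reservoir's matrix by

$$
1+\|X_s\|^2_{R^{-1}}/c>1+L^{-4}.
$$

By (10), each reservoir has at most $16dL^5$ completed deposits. It has at most one incomplete deposit. The number of deposit rounds is thus at most $C(dG_*L^5+d^2L^{15})$.

*Pilot rounds.* After each arrival is processed, $\mathcal W$ has an empty core relative to the updated $U$. Otherwise that core could have been added to the set just moved, contradicting maximality. By (10) and (11), $|\mathcal W|\le8dL/\alpha_0$.

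Suppose that the arrival of $s$ moves a non-empty set $\mathcal S$ to $\mathcal D$. Then $s\in\mathcal S$, and $\mathcal S\setminus\{s\}$ has an empty core. Also $\|X_s\|^2_{U^{-1}}>\alpha_0$ before the move. So $\log\det U$ increases by at least

$$
\max\{\alpha_0(|\mathcal S|-1),\ \log(1+\alpha_0)\}\ge\alpha_0|\mathcal S|/2.
$$

By (10), $|\mathcal D|\le16dL/\alpha_0$.

For a discarded sample, $\|X_s\|^2_{U^{-1}}$ fell from above $2\alpha_0$ to at most $\alpha_0$ between play and processing. By Fact 5, $\det U$ more than doubled in that time. The sample was therefore unprocessed during an update that increased $\lfloor\log_2\det U\rfloor$. There are at most $CdL$ such updates, and at most $G_*+1$ samples are unprocessed at any moment.

Finally, at most $G_*$ pilot rewards are missing at the end. The number of pilot rounds is thus at most $C(d^2L^{11}+d(G_*+1)L)$. Adding the two counts completes the proof. ∎

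## Appendix C: Standard Results

**Fact 1 (Bernstein's inequality).** Let $\eta_s$ be independent and centred, with $\mathbb E e^{\varrho|\eta_s|}\le C$. For fixed $a$, with probability at least $1-e^{-4L}$,

$$
\Big|\sum_sa_s\eta_s\Big|\le C\big(\sqrt L\,\|a\|_2+L\,\|a\|_\infty\big).
$$

**Fact 2 (Matrix Chernoff bound; Tropp, 2012).** Let $S$ be a sum of independent positive semi-definite $d\times d$ matrices, each of norm at most $a$, with $\mathbb E[S]=\beta I$. Then $\mathbb P(\lambda_{\min}(S)\le\beta/2)\le de^{-\beta/(8a)}$.

**Fact 3 (Two-constants theorem; Ransford, 1995).** There is an absolute constant $\beta\in(0,1)$ with the following property. If $f$ is analytic on $|a|\le2$, with $|f|\le H$ there and $|f|\le\delta\le H$ on $[-2,2]$, then $|f|\le\delta^\beta H^{1-\beta}$ on $|a|\le1$.

**Fact 4 (Hermite expansions; Janson, 1997).** The functions of Hermite degree $k$ on $\mathbb R^d$ are isometric to the symmetric $k$-tensors. Under this isometry, conditional expectation given an orthogonal projection $Pz$ acts as $P^{\otimes k}$. The $p$-th derivative of the $N(0,s^2)$ density has $L^1$ norm at most $s^{-p}\sqrt{p!}$.

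**Fact 5 (Abbasi-Yadkori et al., 2011, Lemma 12, applied to inverses).** If $U'\succeq U\succ0$, then $\|x\|^2_{U^{-1}}\le\|x\|^2_{(U')^{-1}}\det U'/\det U$ for all $x$.
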